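\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dp}{\mathcal{D}'_+}
\newcommand{\Cc}{\mathcal{C}_c^\infty}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Necessary and Sufficient Condition for Convergence in the Boundary Layer of Linear Time-Invariant Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$-dimensional systems $E_i\dot x=A_ix+f$ whose constant real coefficients tend to those of a regular pencil. We prove that their solutions converge as distributions, for all initial states and inputs, if and only if the finite eigenvalues satisfy $\re\lambda\le L\log(2+|\lambda|)$ with $L$ independent of $i$. For perturbations violating this condition, we characterize the data that still give convergence. For those satisfying it, we determine the critical Sobolev exponent of convergence up to any finite time, and we bound it sharply in terms of $n$ and the growth of the eigenvalues.
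\end{abstract}

\section{Introduction}

A singular linear system
\begin{equation}\label{reduced}
E\dot x=Ax+f,\quad t\ge0,\qquad x(0)=x_0,
\end{equation}
usually arises when small parameters in a more detailed model are set to zero. Its solution may contain impulses at $t=0$ \cite{Verghese,Dai}. To justify the simplification, one has to show that this solution is the limit of the solutions $x_i$ of
\begin{equation}\label{perturbed}
E_i\dot x=A_ix+f,\quad t\ge0,\qquad x(0)=x_0,
\end{equation}
as $E_i\to E$ and $A_i\to A$. Throughout, the matrices are constant and belong to $\R^{n\times n}$, and the limit pencil is regular, that is, $\det(sE-A)\not\equiv0$. Because of the impulses, the limit is taken in the sense of distributions.

The basic case is
\begin{equation}\label{nilp}
N_i\dot x=x+f,\qquad x(0)=x_0,
\end{equation}
where nonsingular matrices $N_i$ tend to a nilpotent matrix $N$ of index $q$. For $f\in\mathcal C^{q-1}[0,\infty)$ the reduced solution is
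\begin{equation}\label{formula}
x=-\sum_{k=0}^{q-1}N^kf^{(k)}-\sum_{k=1}^{q-1}\delta^{(k-1)}N^k\Big(x_0+\sum_{l=0}^{q-1}N^lf^{(l)}(0)\Big).
\end{equation}
Francis \cite{Francis} and Cobb \cite{Cobb} studied convergence of the natural response, $f=0$; we rely on \cite{Yan} for the account of these two papers. Shcheglova \cite{Shcheglova} obtained generalized solutions of nonhomogeneous systems as limits under a perturbation method. The closest result to ours is that of Yan \cite{Yan} (see also \cite{YanYuan}), which extends Cobb's theorems to inputs of class $\mathcal C^{q-1}$. It says that (\ref{formula}) is the only possible limit, and that convergence holds provided
\begin{equation}\label{old}
\sup_i\int_0^\infty\|N_i^ke^{N_i^{-1}t}\|\,dt<\infty\quad\text{for some }k\ge0.
\end{equation}
The problem of finding an easily checked condition is left open in \cite{Yan}.

We solve this problem for the general system (\ref{perturbed}), in which $E_i$ may be singular and $f$ may be any distribution supported in $[0,\infty)$. By Theorem \ref{main}, convergence for all data is \emph{equivalent} to the existence of $L>0$ such that, for all large $i$,
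\begin{equation}\label{log}
\re\lambda\le L\log(2+|\lambda|)\quad\text{whenever }\det(\lambda E_i-A_i)=0.
\end{equation}
Condition (\ref{old}) forces $\re\lambda<0$. Condition (\ref{log}) admits every stable or undamped perturbation, and even some for which $\re\lambda\to+\infty$.

Two further results complete the picture. Theorem \ref{single} decides convergence for a single pair $(x_0,f)$, with no assumption on the eigenvalues. It also shows that boundedness already implies convergence, with an error of order $\|E_i-E\|+\|A_i-A\|$ on each test function. Theorem \ref{sobolev} gives, under (\ref{log}), a formula for the critical number $\ell(T)$ of Sobolev derivatives lost in the convergence up to time $T$. For stable perturbations $\ell(T)\le\lfloor 3n/2\rfloor-1$. When $n\ge2$ this value occurs for every nilpotent limit, including $N=0$.

Logarithmic spectral conditions are classical in other problems. They appear in Petrovskii's work on the Cauchy problem \cite{Petrovskii} (see also \cite{Kisynski}) and in Chazarain's characterization of distribution semigroups \cite{Chazarain}, and the form of (\ref{log}) is modelled on them. Removing the logarithm by a Puiseux expansion, as in Corollary \ref{analytic}, is an idea going back to G\aa rding \cite{Garding}. For one fixed pencil, Sobolev estimates are derived from resolvent growth in \cite{TW}. Here the estimates must be uniform while eigenvalues collide and escape to infinity at unrelated speeds. We obtain them by grouping the eigenvalues into clusters of bounded diameter.

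\section{Notations and Definitions}

The letter $i$ is always an index, and $\jj=\sqrt{-1}$. We put
\[
[s]=2+|s|,\qquad \epsilon_i=\|E_i-E\|+\|A_i-A\|,\qquad \kappa=n-1+\lfloor n/2\rfloor .
\]
The letter $M$ denotes positive constants that may change from line to line. They never depend on $i$, on the variable $s$, or on the clusters defined below.

For distribution theory we refer to \cite{Hormander}. The pairing $\langle u,h\rangle$ extends $\int u^\top h\,dt$, the distributional derivative is $D$, and $\Dp$ is the space of distributions on $\R$ supported in $[0,\infty)$. We allow complex data; this changes nothing, since real and imaginary parts can be treated separately. The Laplace transform is $\hat u(s)=\int e^{-st}u(t)\,dt$. The Sobolev space $H^\nu$ on $\R$ has the norm
\[
\|u\|_\nu^2=\frac1{2\pi}\int_\R[\omega]^{2\nu}|\hat u(\jj\omega)|^2\,d\omega,
\]
and $H^\nu_+=H^\nu\cap\Dp$. The norm of $H^\nu(-\infty,T)$, possibly infinite, is
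\[
\|u\|_{\nu,T}=\sup\{|\langle u,h\rangle|:\ h\in\Cc(-\infty,T),\ \|h\|_{-\nu}\le1\}.
\]

\begin{definition}
A sequence of distributions $z_i$ is \emph{bounded} on an open interval if $\langle z_i,h\rangle$ is bounded for each test function $h$ supported in that interval. It \emph{converges} to $z$ there if $\langle z_i,h\rangle\to\langle z,h\rangle$ for each such $h$. When no interval is named, it is $\R$.
\end{definition}

By the Banach--Steinhaus theorem, a bounded sequence with supports in a fixed compact set is bounded in $H^{-m}$ for some $m$.

Let $p_i(s)=\det(sE_i-A_i)$. After discarding finitely many indices, we have $p_i\not\equiv0$ for all $i$. Let $\Lambda_i$ be the set of zeros of $p_i$, called the eigenvalues, and let $R_i(s)=(sE_i-A_i)^{-1}$. This rational matrix is the Laplace transform of a matrix $K_i$ with entries in $\Dp$, which is the convolution inverse of $E_i\delta'-A_i\delta$. The same letters without index refer to $(E,A)$.

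\begin{definition}
For an initial state $x_0$ and an input $f\in\Dp$, the solutions of (\ref{perturbed}) and (\ref{reduced}) are
\[
x_i=K_i*(f+E_ix_0\delta),\qquad x=K*(f+Ex_0\delta).
\]
\end{definition}

Thus $x_i$ is the only element of $\Dp$ with $(E_iD-A_i)x_i=f+E_ix_0\delta$. If $E_i$ is nonsingular and $f$ is locally integrable, it is the usual solution extended by zero to $t<0$. For $(E,A)=(N,I)$ we get $x=-\sum_{k<q}N^kD^k(f+Nx_0\delta)$, which is (\ref{formula}) when $f\in\mathcal C^{q-1}[0,\infty)$.

Fix $c_0\ge2n+1$ larger than the real parts of all zeros of $p$. Since $R$ is rational and $\|R(s)\|\ge\|sE-A\|^{-1}$, there is an integer $q\ge0$ with
\begin{equation}\label{index}
M^{-1}[s]^{q-1}\le\|R(s)\|\le M[s]^{q-1},\qquad\re s\ge c_0 .
\end{equation}
For $(N,I)$ it is the index of nilpotency. As $\Lambda_i$ has at most $n$ points, one of the numbers $c=c_0,c_0+3,\dots,c_0+3n$ satisfies $|\re\lambda-c|>1$ for all $\lambda\in\Lambda_i$. Let $c_i$ be the least such number, and let $\Gamma_i$ be the line $\re s=c_i$, directed upwards.

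\begin{definition}
Take the union of the open unit discs centred at the points of $\Lambda_i$ to the right of $\Gamma_i$. Its connected components are called \emph{clusters}, and they form a possibly empty set $\mathcal U_i$. In each $C\in\mathcal U_i$ we choose an eigenvalue $\lambda_C$ of greatest real part, and we put $a_C=\re\lambda_C$.
\end{definition}

There are at most $n$ clusters in $\mathcal U_i$. Each has diameter at most $2n$ and a boundary of length at most $2\pi n$. All points of $\Gamma_i$ and of $\partial C$ satisfy $\dist(s,\Lambda_i)\ge1$. If $F$ is meromorphic with poles in $\Lambda_i$, the sum $\Res_CF$ of its residues in $C$ therefore obeys
\begin{equation}\label{res}
\|\Res_CF\|\le n\max_{\partial C}\|F\|.
\end{equation}
On the disc $|s-\lambda_C|\le2n+1$, which contains $\overline C$, we have $\re s\ge0$, $|\re s-a_C|\le M$ and $M^{-1}\le[s]/[\lambda_C]\le M$. We use these comparisons without further comment.

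\section{Boundedness}

In this section the data are fixed and nothing is assumed about the eigenvalues. We show that unboundedness is the only obstruction to convergence, and we identify the data for which it is absent. The first step is a resolvent bound that does not depend on the size of the eigenvalues.

\begin{lemma}\label{resolvent}
\textup{(a)} If $\dist(s,\Lambda_i)\ge1$, then $\|R_i(s)\|\le M[s]^{2n-1}$. If also $[s]\le B(1+|\im s|)$, then $\|R_i(s)\|\le M[s]^\kappa$, with $M$ depending on $B$.

\textup{(b)} On $\Gamma_i$ we have $\|R_i(s)-R(s)\|\le M\epsilon_i[s]^q\|R_i(s)\|$.

\textup{(c)} For $C\in\mathcal U_i$ we have $[\lambda_C]^{-q}\le M\epsilon_i$. In particular, the clusters leave every bounded set as $i\to\infty$.
\end{lemma}

\begin{proof}
Write $p_i(s)=b_i\prod_\lambda\big((s-\lambda)/[\lambda]\big)$, counting the zeros with multiplicity. Then $|p_i(c_0)|\le|b_i|c_0^n$. Since $p_i(c_0)\to p(c_0)\ne0$, we get $\inf_i|b_i|>0$. The adjugate of $sE_i-A_i$ has norm at most $M[s]^{n-1}$, so
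\[
\|R_i(s)\|\le M[s]^{n-1}\prod_\lambda\frac{[\lambda]}{|s-\lambda|}
\le M[s]^{n-1}\prod_\lambda\Big(1+\frac{[s]}{|s-\lambda|}\Big).
\]
Each factor is at most $2[s]$, which gives the first bound in (a). Now let $[s]\le B(1+|\im s|)$. If $\im\lambda\cdot\im s\le0$, then $|s-\lambda|\ge\max(1,|\im s|)$, and the factor is at most $1+2B$. Since $p_i$ is real, at most $\lfloor n/2\rfloor$ factors remain. This gives the second bound.

Put $Q_i(s)=s(E-E_i)-(A-A_i)$, so that $\|Q_i(s)\|\le\epsilon_i[s]$. Part (b) follows from $R_i-R=RQ_iR_i$ and (\ref{index}). If $(\lambda_CE_i-A_i)v=0$ with $v\ne0$, then $v=R(\lambda_C)Q_i(\lambda_C)v$. Hence $1\le M\epsilon_i[\lambda_C]^q$, which is (c).
\end{proof}

The next estimates are of the standard Paley--Wiener type.

\begin{lemma}\label{pw}
Fix $\nu\in\R$, a function $\phi\in\Cc(\alpha,\beta)$ and a compact set $S\subset(\alpha,\beta)$. For $a=\re s\ge0$,
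\begin{equation}\label{pw1}
\|\phi e^{st}\|_\nu\le M[s]^\nu e^{\beta a},\qquad
\|\phi e^{-st}\|_\nu\le M[s]^\nu e^{-\alpha a}.
\end{equation}
Moreover, all $u\in H^\nu$ supported in $S$ satisfy
\begin{equation}\label{pw2}
|\hat u(-s)|\le M\|u\|_\nu[s]^{-\nu}e^{\beta a},\qquad
|\hat u(s)|\le M\|u\|_\nu[s]^{-\nu}e^{-\alpha a}.
\end{equation}
\end{lemma}

\begin{proof}
Let $s=a+\jj\omega$, let $m\ge|\nu|$ be an integer, and let $\beta'<\beta$ be an upper bound for the support of $\phi$. From $[\xi+\omega]^\nu\le[\omega]^\nu[\xi]^{|\nu|}$ and $[\omega]\le[s]\le(1+a)[\omega]$ we obtain
\[
\|\phi e^{st}\|_\nu\le[\omega]^\nu\|\phi e^{at}\|_m\le M[s]^\nu(1+a)^{2m}e^{\beta'a}\le M[s]^\nu e^{\beta a}.
\]
Reflection in $t$ gives the other half of (\ref{pw1}). For (\ref{pw2}), take $\phi=1$ near $S$, pair the components of $u$ with $\phi e^{\pm st}$, and apply (\ref{pw1}) with $-\nu$.
\end{proof}

\begin{lemma}\label{split}
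Let $u\in\Dp$ have compact support, let $h$ be a test function, and put $\Psi_i(s)=\hat h(-s)^\top R_i(s)\hat u(s)$. Then
\begin{align*}
\langle K_i*u,h\rangle&=\frac1{2\pi\jj}\int_{\Gamma_i}\Psi_i(s)\,ds+\sum_{C\in\mathcal U_i}\Res_C\Psi_i,\\
\langle K*u,h\rangle&=\frac1{2\pi\jj}\int_{\Gamma_i}\hat h(-s)^\top R(s)\hat u(s)\,ds.
\end{align*}
\end{lemma}

\begin{proof}
By Parseval's formula, $\langle K_i*u,h\rangle$ is the integral of $\Psi_i/(2\pi\jj)$ over a vertical line to the right of $\Lambda_i$. For fixed $i$, the function $\Psi_i$ decreases rapidly at infinity in every vertical strip. We may thus move the line to $\Gamma_i$ and collect the residues. The same argument applies to $R$, which has no pole in $\re s\ge c_0$.
\end{proof}

\begin{lemma}\label{product}
Let $C\in\mathcal U_i$. For entire vector functions $F$ and $G$,
\begin{equation}\label{prod}
\Res_C(F^\top R_iG)=\Res_C(F^\top R_i)\,E_i\,\Res_C(R_iG).
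\end{equation}
Furthermore,
\begin{equation}\label{lower}
\|(\Res_CR_i)E_i\|\ge1,\qquad\|(\Res_CR_i)A_i\|\ge|\lambda_C|.
\end{equation}
\end{lemma}

\begin{proof}
The Weierstrass form \cite{Dai} provides nonsingular $V,W$ such that
\[
W(sE_i-A_i)V=\diag(sI-J,\ sN'-I)
\]
with $N'$ nilpotent. Let $P$ be the spectral projection of $J$ belonging to $C$. For a scalar entire function $\varphi$ we have $\Res_C(\varphi R_i)=V\diag(\varphi(J)P,0)W$. Since $WE_iV=\diag(I,N')$, it follows that
\[
\Res_C(\varphi\psi R_i)=\Res_C(\varphi R_i)\,E_i\,\Res_C(\psi R_i)
\]
for scalar entire $\varphi,\psi$. Applying this to the components of $F$ and $G$ gives (\ref{prod}).

If $A_iv=\lambda_CE_iv$ with $|v|=1$, then $R_i(s)E_iv=v/(s-\lambda_C)$. Thus $(\Res_CR_i)E_iv=v$ and $(\Res_CR_i)A_iv=\lambda_Cv$, which gives (\ref{lower}).
\end{proof}

\begin{theorem}\label{single}
Fix $x_0$, $f\in\Dp$ and $0<T<\infty$. Let $f_T$ be any compactly supported distribution equal to $f$ on $(-\infty,T)$, and put
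\[
v_C=\Res_C\big(R_i(s)(E_ix_0+\hat f_T(s))\big),\qquad C\in\mathcal U_i .
\]
The following statements are equivalent.
\begin{enumerate}
\item[\textup{(a)}] The sequence $x_i$ is bounded on $(-\infty,T)$.
\item[\textup{(b)}] It converges to $x$ on $(-\infty,T)$.
\item[\textup{(c)}] $\langle x_i-x,h\rangle=O(\epsilon_i)$ for every $h\in\Cc(-\infty,T)$.
\item[\textup{(d)}] For every $\tau\in(0,T)$ there are $M$ and $m$ such that
\[
|v_C|\le M[\lambda_C]^me^{-\tau a_C}\quad\text{for all $i$ and all }C\in\mathcal U_i .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (c) implies (b), and (b) implies (a). Put $u_i=f_T+E_ix_0\delta$ and $u=f_T+Ex_0\delta$.

Assume (a). Given $\tau$, choose a smooth $\chi$ equal to $1$ near $(-\infty,\tau]$ and to $0$ near $[T,\infty)$. Then
\[
(E_iD-A_i)(\chi x_i)=u_i-w_i,\qquad w_i=(1-\chi)f_T-\chi'E_ix_i .
\]
The sequence $w_i$ is bounded and is supported in a fixed compact subset of $(\tau,\infty)$. By (\ref{pw2}), there is $m$ with $|\hat w_i(s)|\le M[s]^me^{-\tau\re s}$ for $\re s\ge0$. The function $R_i\hat u_i-R_i\hat w_i=\widehat{\chi x_i}$ is entire, because $\chi x_i$ has compact support. Hence $v_C=\Res_C(R_i\hat w_i)$. Now (\ref{res}) and Lemma \ref{resolvent}(a) give (d), with exponent $m+2n-1$.

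Assume (d), and let $h\in\Cc(-\infty,T)$. Choose $\tau\in(0,T)$ to the right of the support of $h$. By (\ref{pw2}), for every $\nu$,
\[
|\hat h(-s)|\le M_\nu[s]^{-\nu}e^{\tau\re s},\qquad\re s\ge0 .
\]
On $(-\infty,T)$ we have $x_i=K_i*u_i$ and $x=K*u$. Lemma \ref{split} and (\ref{prod}) give
\begin{align*}
\langle x_i-x,h\rangle={}&\frac1{2\pi\jj}\int_{\Gamma_i}\hat h(-s)^\top\big((R_i-R)\hat u_i+R(E_i-E)x_0\big)\,ds\\
&+\sum_{C\in\mathcal U_i}\Res_C\big(\hat h(-s)^\top R_i(s)\big)E_iv_C .
\end{align*}
The numbers $c_i$ are bounded. By Lemma \ref{resolvent}(a),(b), the vector multiplying $\hat h(-s)^\top$ in the integral has norm at most $M\epsilon_i[s]^{m'}$ for a fixed $m'$. So the integral is $O(\epsilon_i)$. By (\ref{res}) and (d), each term of the sum is bounded by $M_\nu[\lambda_C]^{2n-1+m-\nu}$. For $\nu=2n-1+m+q$ this is $O(\epsilon_i)$, by Lemma \ref{resolvent}(c). Thus (c) holds.
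\end{proof}

For the system (\ref{nilp}) with locally integrable $f$, we may take
\[
v_C=P_C\Big(x_0+\int_0^Te^{-N_i^{-1}t}N_i^{-1}f(t)\,dt\Big),
\]
where $P_C$ is the spectral projection of $N_i^{-1}$ belonging to $C$. So (d) is a finite-time analogue of the Lyapunov--Perron condition for bounded solutions: the initial state and the input must nearly cancel in the strongly unstable modes.

\section{Convergence}

We now determine the perturbations that give convergence for all data. Either the natural response or the forced response is enough to detect them, on an arbitrarily short time interval.

\begin{theorem}\label{main}
Let $E_i\to E$ and $A_i\to A$, with $\det(sE-A)\not\equiv0$. The following statements are equivalent.
\begin{enumerate}
\item[\textup{(a)}] Condition \textup{(\ref{log})} holds with some $L$ independent of $i$.
\item[\textup{(b)}] For every $x_0$ and every $f\in\Dp$, the sequence $x_i$ converges to $x$.
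\item[\textup{(c)}] There are $T>0$ and $f\in\Dp$ such that $x_i$ is bounded on $(-\infty,T)$ for every $x_0$.
\item[\textup{(d)}] There is $T>0$ such that $x_i$ is bounded on $(-\infty,T)$ for $x_0=0$ and every $f\in\Cc(0,\infty)$.
\end{enumerate}
When they hold, $\langle x_i-x,h\rangle=O(\epsilon_i)$ for all data and every test function $h$.
\end{theorem}

\begin{proof}
Assume (a), and fix $x_0$, $f$ and $0<\tau<T$. The distributions $f_T+E_ix_0\delta$ are bounded in some $H^{-m}$. By (\ref{pw2}) with $\alpha=-1$, (\ref{res}) and Lemma \ref{resolvent}(a),
\[
|v_C|\le M[\lambda_C]^{m+2n-1}e^{a_C}\le M[\lambda_C]^{m+2n-1+(1+\tau)L}e^{-\tau a_C}.
\]
Since $T$ is arbitrary, Theorem \ref{single} gives (b) and the error estimate. Clearly (b) implies (c) and (d).

For the converse implications it is enough to find $\tau>0$ and $m$ such that
\begin{equation}\label{goal}
1\le M[\lambda_C]^me^{-\tau a_C}\quad\text{for all $i$ and all }C\in\mathcal U_i .
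\end{equation}
Indeed, (\ref{goal}) gives $\re\lambda\le a_C\le M\log[\lambda]$ for the eigenvalues in $C$, while the eigenvalues outside the clusters have $\re\lambda\le c_0+3n$.

Assume (c). Subtracting the solution with $x_0=0$, we may suppose $f=0$. Apply Theorem \ref{single}(d) with $f_T=0$, $\tau=T/2$, and $x_0$ running through a basis. We obtain $\|(\Res_CR_i)E_i\|\le M[\lambda_C]^me^{-\tau a_C}$, and (\ref{lower}) gives (\ref{goal}).

Assume (d), and put $\tau=T/5$. Let $f$ and $h$ range over the Fr\'echet spaces of smooth functions supported in $[\tau,2\tau]$ and $[3\tau,4\tau]$ respectively. The continuous bilinear forms $\langle K_i*f,h\rangle$ are pointwise bounded. By Baire's theorem they are uniformly bounded on a nonempty open set, and then by bilinearity near the origin. So for some $k$,
\begin{equation}\label{bilinear}
|\langle K_i*f,h\rangle|\le M\|f\|_k\|h\|_k .
\end{equation}
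Fix $\phi\in\Cc(\tau,2\tau)$ and $\psi\in\Cc(3\tau,4\tau)$, both of integral one. Given $C\in\mathcal U_i$, take a unit vector $v$ with $A_iv=\lambda_CE_iv$, and set
\[
f=\phi\,e^{\lambda_Ct}E_iv,\qquad h=\psi\,e^{-\lambda_Ct}\,\bar v .
\]
Substitution in the equation shows that $(K_i*f)(t)=e^{\lambda_Ct}v\int_{-\infty}^t\phi$. Hence $\langle K_i*f,h\rangle=1$. By (\ref{bilinear}) and (\ref{pw1}), we get $1\le M[\lambda_C]^{2k}e^{2\tau a_C-3\tau a_C}$, which is (\ref{goal}).
\end{proof}

If all $\epsilon_i$ are positive, the error cannot be $o(\epsilon_i)$ for all data and all test functions. To see this, pass to a subsequence along which $(E_i-E,A_i-A)/\epsilon_i$ tends to a pair $(E',A')\ne0$. Choose $x\in\Cc(0,\infty)$ with $(E'D-A')x\ne0$, and take $x_0=0$, $f=(ED-A)x$. Then
\[
(E_iD-A_i)\frac{x_i-x}{\epsilon_i}\longrightarrow-(E'D-A')x\ne0,
\]
so $(x_i-x)/\epsilon_i$ does not tend to zero.

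When the coefficients depend analytically on a parameter, the criterion becomes a Routh--Hurwitz test.

\begin{corollary}\label{analytic}
Let $E(\epsilon)$ and $A(\epsilon)$ be real analytic near $0$, with a regular pencil at $\epsilon=0$. The solutions converge as $\epsilon\downarrow0$ for all data if and only if there is $c\in\R$ such that, for all small $\epsilon>0$, every zero of $\det((s+c)E(\epsilon)-A(\epsilon))$ has negative real part.
\end{corollary}

\begin{proof}
For sufficiency, apply Theorem \ref{main} along each sequence of parameters tending to zero. For necessity, recall that the eigenvalues are given, for small $\epsilon>0$, by finitely many convergent Puiseux series, each with finitely many negative powers. If the real part of one of them is not bounded above as $\epsilon\downarrow0$, it is asymptotic to $b\epsilon^{-\mu}$ with $b,\mu>0$. But $\log[\lambda(\epsilon)]=O(\log(1/\epsilon))$, so (\ref{log}) fails along $\epsilon=1/i$.
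\end{proof}

\begin{example}
Applying the matrix in (\ref{old}) to an eigenvector shows that (\ref{old}) requires $\re\lambda<0$ on $\Lambda_i$. Theorem \ref{main} therefore contains the convergence theorem of \cite{Yan}. For a real sequence $\alpha_i$, consider
\[
N_i=\begin{pmatrix}\alpha_i&-i\\ i&\alpha_i\end{pmatrix}^{-1}\longrightarrow0,\qquad\Lambda_i=\{\alpha_i\pm\jj i\}.
\]
The solutions of (\ref{nilp}) converge for all data exactly when $\alpha_i/\log(2+i)$ is bounded above. They do so for $\alpha_i=0$ and for $\alpha_i=\log i$, although every integral in (\ref{old}) is then infinite. They do not for $\alpha_i=(\log i)^2$.
\end{example}

\section{Regularity}

In this section we assume (\ref{log}) and ask in which Sobolev norms the solutions converge. The answer involves the resolvent on $\Gamma_i$ and its principal parts in the clusters. For $T>0$ put
\begin{align*}
\rho_C&=\max_{0\le k<n}\big\|\Res_C\big((s-\lambda_C)^kR_i(s)\big)\big\|,\qquad C\in\mathcal U_i,\\
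\ell_0&=\inf\Big\{\sigma:\ \limsup_{i\to\infty}\ \sup_{s\in\Gamma_i}\,[s]^{-\sigma}\|R_i(s)\|<\infty\Big\},\\
\ell(T)&=\max\Big\{\ell_0,\ \limsup_{i\to\infty}\ \max_{C\in\mathcal U_i}\frac{\log\rho_C+Ta_C}{\log[\lambda_C]}\Big\},\\
\gamma&=\max\Big\{0,\ \limsup_{i\to\infty}\ \max_{C\in\mathcal U_i}\frac{a_C}{\log[\lambda_C]}\Big\}.
\end{align*}
A maximum over the empty set is $-\infty$. We have $\gamma\le L$. By Lemma \ref{resolvent}(c), $\gamma=0$ whenever the real parts of the eigenvalues are bounded above.

\begin{lemma}\label{bounds}
We have $q-1\le\ell_0\le\ell(T)\le\kappa+\gamma T$. If $\gamma>0$, then also $\ell(T)\ge1+\gamma T$. The function $\ell$ is continuous.
\end{lemma}

\begin{proof}
Suppose $\|R_i(s)\|\le M[s]^\sigma$ on $\Gamma_i$ for large $i$. Along a subsequence $\Gamma_i$ is a fixed line, and the bound passes to $R$. By (\ref{index}), $\sigma\ge q-1$. Hence $\ell_0\ge q-1$.

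On $\Gamma_i$, and by (\ref{log}) on each $\partial C$, we have $0\le\re s\le M\log[s]$. Therefore $[s]\le B(1+|\im s|)$ there, with a fixed $B$. Lemma \ref{resolvent}(a), (\ref{res}) and (\ref{lower}) give
\[
\ell_0\le\kappa,\qquad M^{-1}[\lambda_C]\le\rho_C\le M[\lambda_C]^\kappa .
\]
The remaining bounds follow, since the clusters tend to infinity. Finally, the definition gives $0\le\ell(T')-\ell(T)\le\gamma(T'-T)$ for $T'>T$.
\end{proof}

\begin{lemma}\label{hermite}
For $C\in\mathcal U_i$ and every scalar entire function $\varphi$,
\[
\|\Res_C(\varphi R_i)\|\le M\rho_C\max_{|s-\lambda_C|=2n+1}|\varphi(s)|,
\]
where $M$ depends only on $n$.
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_m$ be the zeros of $p_i$ in $C$, with multiplicity. The Hermite interpolation polynomial of $\varphi$ at these points is
\[
\Pi(s)=\sum_{k=1}^m\frac1{2\pi\jj}\oint\frac{\varphi(z)\,dz}{(z-z_1)\cdots(z-z_k)}\ \prod_{l<k}(s-z_l),
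\]
where the integrals are over $|z-\lambda_C|=2n+1$. On this circle $|z-z_l|\ge1$. So the coefficients of $\Pi$ in powers of $s-\lambda_C$ are bounded by $M\max|\varphi|$, and $\deg\Pi<n$. Since $p_iR_i$ is a polynomial, $(\varphi-\Pi)R_i$ is holomorphic in $C$. We may thus replace $\varphi$ by $\Pi$ in the residue.
\end{proof}

The next lemma goes in the opposite direction. It recovers information on the resolvent from the response on a finite time interval.

\begin{lemma}\label{converse}
Let $r,\sigma\in\R$ and $T>0$. Suppose that $\|K_i*g\|_{r-\sigma,T}\le M\|g\|_r$ for all large $i$ and all $g\in H^r_+$. Then $\sigma\ge\ell(T)$.
\end{lemma}

\begin{proof}
Let $0<\eta<T/2$. Choose $\phi\in\Cc(0,\eta)$ of integral one, and $\psi\in\Cc(-2,T)$ equal to $1$ on $[-1,T-\eta/2]$. The matrix function $Y_{i,s}=K_i*(\phi e^{st})$ is smooth and vanishes for $t\le0$. Define the entire functions
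\[
F_{ik}(s)=\int\psi^{(k)}(t)e^{-st}Y_{i,s}(t)\,dt,\qquad0\le k\le n .
\]
For $k\ge1$, only the part of $\psi^{(k)}$ supported in $(T-\eta,T)$ contributes. By the hypothesis and (\ref{pw1}), for large $i$ and $a=\re s\ge0$,
\begin{equation}\label{F}
\|F_{i0}(s)\|\le M[s]^\sigma e^{(2+\eta)a},\qquad
\|F_{ik}(s)\|\le M[s]^\sigma e^{-(T-2\eta)a}\quad(k\ge1).
\end{equation}

Let $Z_i=p_iR_i$ be the adjugate of the pencil. Then $p_i(D)Y_{i,s}=Z_i(D)(\phi e^{st})$. Multiply this equation by $\psi e^{-st}$ and integrate. The right side gives $\int Z_i(s+D)\phi\,dt=Z_i(s)$. After integration by parts, the left side gives $\int(p_i(s-D)\psi)\,e^{-st}Y_{i,s}\,dt$. Taylor's formula for $p_i$ now yields
\begin{equation}\label{identity}
R_i(s)=F_{i0}(s)+\sum_{k=1}^n\frac{(-1)^k}{k!}\,\frac{p_i^{(k)}(s)}{p_i(s)}\,F_{ik}(s).
\end{equation}
Factoring $p_i$ shows that $|p_i^{(k)}/p_i|\le n^k$ wherever $\dist(s,\Lambda_i)\ge1$.

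On $\Gamma_i$, formulas (\ref{F}) and (\ref{identity}) give $\|R_i(s)\|\le M[s]^\sigma$. Hence $\ell_0\le\sigma$. In a cluster the entire term $F_{i0}$ contributes no residue, so (\ref{res}) gives $\rho_C\le M[\lambda_C]^\sigma e^{-(T-2\eta)a_C}$. Since the clusters tend to infinity, $\ell(T-2\eta)\le\sigma$. Let $\eta\to0$.
\end{proof}

\begin{theorem}\label{sobolev}
Assume \textup{(\ref{log})}, and let $r\in\R$ and $T>0$.
\begin{enumerate}
\item[\textup{(a)}] If $0<\theta\le1$ and $\sigma>\ell(T)+\theta q$, then for all large $i$ and all $g\in H^r_+$,
\[
\|K_i*g-K*g\|_{r-\sigma,T}\le M\epsilon_i^\theta\|g\|_r .
\]
In particular, for every $\sigma>\ell(T)$ the solution operators from $H^r_+$ to $H^{r-\sigma}(-\infty,T)$ converge in norm.
\item[\textup{(b)}] If $\sigma<\ell(T)$, there is $g\in H^r_+$ with $\limsup_i\|K_i*g\|_{r-\sigma,T}=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
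(a) Put $\sigma'=\sigma-\theta q$, and choose $\eta>0$ with $\ell(T+2\eta)<\sigma'$. We estimate $\langle(K_i-K)*g,h\rangle$ for $h\in\Cc(-\infty,T)$. Multiply $g$ and $h$ by a fixed function in $\Cc(-2,T+2)$ equal to $1$ on $[-1,T+1]$. This does not change the pairing, and it is a bounded operation on every Sobolev space. So we may assume that $g$ is supported in $[0,T+2]$ and $h$ in $[-2,T]$, and apply Lemma \ref{split}.

Since $\sigma'>\ell_0\ge q-1$, both $R_i$ and $R$ are bounded by $M[s]^{\sigma'}$ on $\Gamma_i$ for large $i$. Together with Lemma \ref{resolvent}(b), this gives
\[
\|R_i(s)-R(s)\|\le M[s]^{\sigma'}\min(1,\epsilon_i[s]^q)\le M\epsilon_i^\theta[s]^\sigma,\qquad s\in\Gamma_i .
\]
By the Cauchy--Schwarz inequality, the difference of the line integrals is at most
\[
M\epsilon_i^\theta\|e^{-c_it}g\|_r\|e^{c_it}h\|_{\sigma-r}\le M\epsilon_i^\theta\|g\|_r\|h\|_{\sigma-r}.
\]
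The last step uses the fixed supports and the fact that $c_i$ takes finitely many values.

For the residues, (\ref{pw2}) gives
\[
|\hat h(-s)|\,|\hat g(s)|\le M[s]^{-\sigma}e^{(T+2\eta)\re s}\|g\|_r\|h\|_{\sigma-r},\qquad\re s\ge0 .
\]
For large $i$ we also have $\rho_Ce^{(T+2\eta)a_C}\le[\lambda_C]^{\sigma'}$ for all $C\in\mathcal U_i$. Apply Lemma \ref{hermite} to the products of the components of $\hat h(-s)$ and $\hat g(s)$. It bounds the term belonging to $C$ by $M[\lambda_C]^{-\theta q}\|g\|_r\|h\|_{\sigma-r}$. Finally $[\lambda_C]^{-\theta q}\le M\epsilon_i^\theta$ by Lemma \ref{resolvent}(c).

(b) By Lemma \ref{converse}, the operator norms, which may be infinite, have upper limit $\infty$. We can therefore choose $h_i\in\Cc(-\infty,T)$ with $\|h_i\|_{\sigma-r}\le1$ such that the functionals $g\mapsto\langle K_i*g,h_i\rangle$ have unbounded norms. Each of them is continuous on the Hilbert space $H^r_+$. By the uniform boundedness principle, they are unbounded at some $g$.
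\end{proof}

An initial state can be converted into an input, as in \cite{TW}.

\begin{corollary}
Assume \textup{(\ref{log})}, and let $0<\theta\le1$ and $\sigma>\ell(T)+\theta q$. For large $i$, every $x_0$ and every locally square integrable input $f$,
\[
\|x_i-x\|_{-\sigma,T}\le M\epsilon_i^\theta\big(|x_0|+\|f\|_{L^2(0,T)}\big).
\]
\end{corollary}

\begin{proof}
Let $\mathbf 1$ be the indicator function of $[0,T]$. On $(-\infty,T)$ we have $x_i=x_0\mathbf 1+K_i*((f+A_ix_0)\mathbf 1)$, and likewise for $x$. Hence, on that interval,
\[
x_i-x=(K_i-K)*\big((f+A_ix_0)\mathbf 1\big)+(K*\mathbf 1)(A_i-A)x_0 .
\]
Apply Theorem \ref{sobolev}(a) with $r=0$ to the first term. By (\ref{index}) and $\sigma>q-1$, the entries of $e^{-c_0t}(K*\mathbf 1)$ belong to $H^{-\sigma}$. So the second term has norm at most $M\epsilon_i|x_0|$.
\end{proof}

\begin{example}
Both bounds in $q-1\le\ell(T)\le\kappa+\gamma T$ are attained by systems of the form (\ref{nilp}), for every nilpotent $N$ of size $n\ge2$.

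For the perturbation $N_i=N-i^{-1}I$ used in \cite{Cobb,Yan}, there are no clusters and $R_i(s)=-\sum_{k<q}s^kN^k(1+s/i)^{-k-1}$. Hence $\ell(T)=q-1$.

For the upper bound, prescribe any $\gamma_*\ge0$. After a fixed real similarity we may assume that $N$ is in upper Jordan form. For $i\ge3$ put
\[
m=\lfloor n/2\rfloor,\qquad\lambda_i=\gamma_*\log i-1+\jj i .
\]
Let $G_i$ be the companion matrix of the real polynomial
\[
(z-1/\lambda_i)^m(z-1/\bar\lambda_i)^m(z+1/i)^{n-2m}.
\]
It has ones on the superdiagonal, entries $O(1/i)$ in the last row, and zeros elsewhere. Let $\Delta_i=\diag(d_1,\dots,d_n)$, where $d_1=1$ and $d_{k+1}/d_k$ equals $1$ if $N_{k,k+1}=1$ and $1/\log i$ otherwise. The matrices $N_i=\Delta_i^{-1}G_i\Delta_i$ are real and nonsingular. Their superdiagonal entries are $d_{k+1}/d_k$ and their last row is $O((\log i)^{n-1}/i)$, so $N_i\to N$.

The $(1,n)$ entry of $(zI-G_i)^{-1}$ is $1/\det(zI-G_i)$. Therefore
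\[
(R_i(s))_{1n}=\frac{-d_ns^{n-1}}{(1-s/\lambda_i)^m(1-s/\bar\lambda_i)^m(1+s/i)^{n-2m}} .
\]
For large $i$ and $|s-\lambda_i|\le c_0+1$ it follows that
\[
|(s-\lambda_i)^m(R_i(s))_{1n}|\ge M^{-1}i^\kappa(\log i)^{1-n}.
\]
If $\gamma_*=0$, all eigenvalues have real part at most $-1$, so $\gamma=0$ and $c_i=c_0$. Taking $s=c_0+\jj i$ gives $\ell_0\ge\kappa$. If $\gamma_*>0$, the clusters for large $i$ are the unit discs about $\lambda_i$ and $\bar\lambda_i$, so $\gamma=\gamma_*$. Taking $k=m-1$ in the definition of $\rho_C$ gives $\rho_C\ge M^{-1}i^\kappa(\log i)^{1-n}$. In both cases, by Lemma \ref{bounds},
\[
\ell(T)=\lfloor3n/2\rfloor-1+\gamma_*T\qquad\text{for all }T>0 .
\]
\end{example}

\section{Conclusions}

For time-invariant perturbations of a regular pencil, the eigenvalues alone decide whether the reduced system gives the distributional limit for all data, and the exact condition is (\ref{log}). Under this condition the critical loss of Sobolev derivatives up to time $T$ is $\ell(T)$. It stays bounded in $T$ when $\gamma=0$ and grows linearly otherwise. We have not decided the borderline case $\sigma=\ell(T)$, and we do not claim that the exponent $\theta$ in Theorem \ref{sobolev} is optimal for every perturbation.

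\end{document}
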